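# The Sample Cost of Regularizers for Individual Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In many multi class problems every class depends on a few features of its own. Vatashsky and Crammer proposed to learn such models by penalizing the Euclidean norm of the classes' $\ell_1$ norms. We ask how many more examples are needed if another regularizer is used. For every symmetric matrix norm we determine the worst case error on high dimensional problems with a margin, up to logarithmic factors. It is governed by the radius of the norm's ball, measured in the norm of Vatashsky and Crammer. Their regularizer is therefore optimal, and no other mixed norm is. With $c$ classes, LASSO and group LASSO need about $c$ times more examples under every tuning. So does, at best, every convex symmetric regularizer that ignores which class each weight of a feature belongs to.

## 1 Introduction

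A linear model for $c$ classes and $d$ features is a matrix $W\in\Re^{d\times c}$ with columns $w_1,\dots,w_c$. It assigns to an input $x$ the class with the highest score $w_s^\top x$. When all classes rely on the same few features, group LASSO is the usual regularizer. For the opposite situation, in which the columns are sparse but have different supports, [Vatashsky and Crammer, 2013] proposed the penalty $\sum_s\|w_s\|_1^2$. It had the best average performance among six mixed norms in their experiments.

The square was chosen to discourage imbalance between classes, a goal that any power above one would serve. One may also doubt that a new penalty is needed, since LASSO already lets each class select its own features. Is this regularizer one reasonable choice among many, or is there a price for using any other?

We show that there is a price, and we compute it. Suppose that each class has one relevant feature and that the margin is constant. Then $c$ examples suffice for the squared penalty, up to logarithms, while LASSO can need order $c^2$ (Theorem 2). The reason is that LASSO may pool the weight of all $c$ classes in one column. A column of $\ell_1$ norm $c$ can memorize about $c^2$ labels using irrelevant features.

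Our main result (Theorem 5) shows that this accounting is tight for every symmetric norm. Take the smallest ball of the norm that contains the sparse models. The number of examples needed is proportional, up to logarithms, to the largest value of $\sum_s\|w_s\|_1^2$ on that ball. The lower bound holds simultaneously for all minimizers and all tuning parameters, so validation cannot avoid it.

**Related work:** Squared $\ell_1$ penalties appear in signal estimation [Kowalski, 2009] and, with rows as groups, in multi task learning [Zhou *et al.*, 2010]. Upper bounds for multi class learning with general matrix norms are given by [Kakade *et al.*, 2012] and [Lei *et al.*, 2019]. The latter also bound complexity measures from below, which does not show that a learned model errs. Our upper bound is a routine use of the sampling argument of [Schapire *et al.*, 1998]. The lower bounds are the contribution of this paper.

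Group LASSO and its relatives are minimax optimal for logistic models with shared features, under conditions on the design [Abramovich *et al.*, 2021; Levy and Abramovich, 2023]. The closest negative result that we know is in [Shalev-Shwartz *et al.*, 2011], where multi class norm regularization selects too many features under every tuning. That result concerns model size and not test error. Lower bounds for whole families of methods are known for rotation invariant learners [Ng, 2004], and in regression for separable penalties [Zhang *et al.*, 2017] and symmetric convex penalties [Celentano and Montanari, 2022]. None of them addresses the number of classes. The idea of making memorization cheaper than the relevant features appears, for binary Euclidean models, in [Sagawa *et al.*, 2020].

**Notation:** We index features by $t$ and classes by $s$. The norm $\ell_{p,q;1}$ is the $q$ norm of the rows' $p$ norms, and $\ell_{p,q;2}$ is the same for columns. In particular,
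$$\|W\|_{1,2;2}^2=\sum_s\|w_s\|_1^2 .$$
Inputs lie in $[-1,1]^d$, and ties are broken by a fixed order of the classes. The misclassification probability is $\mathrm{err}(W)$, and the margin of $W$ on $(x,y)$ is $\min_{s\ne y}(w_y-w_s)^\top x$. The sample consists of $n$ independent examples $(x_i,y_i)$. We write $\Lambda=\ln(dn)$, and $C$ denotes absolute constants that may change between occurrences.

## 2 Individually Sparse Problems

Fix $8\le c\le K\le d$ and $0<\gamma\le1$. Let $\mathcal S_K$ be the set of matrices with at most $K$ non-zero entries whose columns have disjoint supports and Euclidean norm at most one. Let $\mathcal P(K,\gamma)$ be the set of distributions on which some $U\in\mathcal S_K$ has margin at least $\gamma$ almost surely.

We use the log loss of [Vatashsky and Crammer, 2013], with curvature $\nu>0$:
$$\mathfrak L_\nu(W)=\frac1\nu\sum_{i=1}^n\ln\Big(1+\sum_{s\ne y_i}e^{\nu(1-(w_{y_i}-w_s)^\top x_i)}\Big).$$

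**Definition 1** *A function on $\Re^{d\times c}$ is* symmetric *if it is invariant under permuting rows, permuting columns, and changing the sign of any entry. It is* class blind *if it is also invariant under permuting the entries of a single row. For a norm $\Omega$, an* $\Omega$-solution *is a minimizer of $\mathfrak L_\nu$ over $\{W:\Omega(W)\le R\}$, for some $\nu>0$ and $R\ge0$.*

Every minimizer of $\mathfrak L_\nu+\lambda\Omega^q$ with $\lambda,q>0$ is an $\Omega$-solution. All mixed norms are symmetric, and symmetric norms are monotone in the absolute values of the entries. Class blind regularizers include LASSO, group LASSO, sparse group LASSO, the elastic net and SLOPE.

The quantity that governs learning is $\rho$, defined by
$$M=\max_{U\in\mathcal S_K}\Omega(U),\qquad \rho=\max\{\|V\|_{1,2;2}:\Omega(V)\le M\}. \tag{1}$$
A single column with $K$ entries equal to $1/\sqrt K$ shows that $\rho^2\ge K$ for every norm. For $\ell_{1,2;2}$ equality holds, because a column with $k$ non-zero entries and Euclidean norm at most one has squared $\ell_1$ norm at most $k$.

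## 3 Analysis

We first bound the error from above in terms of $\rho$. We then give a short lower bound for LASSO and group LASSO, followed by the lower bound for all symmetric norms.

### 3.1 Generalization bound

**Theorem 1** *Let $\Omega$ be a norm, $\nu=\ln(2nc)$ and $R=2M/\gamma$. For every distribution in $\mathcal P(K,\gamma)$, with probability at least $1-\delta$, every $\Omega$-solution with these parameters satisfies*
$$\mathrm{err}(W)\le\frac{C\Lambda^2\rho^2/\gamma^2+\ln(1/\delta)}{n}.$$

**Proof:** If $U\in\mathcal S_K$ has margin $\gamma$, then $2U/\gamma$ is feasible and has loss at most $nce^{-\nu}/\nu=1/(2\nu)$. One example with margin at most one already costs $(\ln2)/\nu$. So $W$ has margin above one on the sample. Also $\|W\|_{1,2;2}\le B:=2\rho/\gamma$.

Put $b_s=\max\{1,\lceil\|w_s\|_1\rceil\}$ and $u=\lceil32\ln(8nc)\rceil$. Then $\sum_s b_s^2\le2B^2+2c\le4B^2$. Let $\tilde w_s$ be the average of $ub_s^2$ independent vectors with mean $w_s$ and values in $\{0,\pm b_se_1,\dots,\pm b_se_d\}$. For a fixed input, Hoeffding's inequality shows that some score changes by $1/4$ or more with probability at most $2ce^{-u/32}\le1/(4n)$.

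By the union bound and Markov's inequality, there is an outcome $\tilde W$ for which such a change occurs on no training input, and only on a set of probability at most $1/n$. This $\tilde W$ has margin above $1/2$ on the sample, and
$$\mathrm{err}(W)\le\Pr[\tilde W\text{ has margin at most }1/2]+1/n .$$

All possible $\tilde W$ belong to a fixed set $\mathcal N$ of size at most $2^{4B^2}(2d+1)^{4uB^2}$. With probability $1-\delta$, every member of $\mathcal N$ with margin above $1/2$ on the sample violates that margin with probability at most $\ln(|\mathcal N|/\delta)/n$. ■

### 3.2 One feature per class

For $K=c$ and a constant margin, Theorem 1 gives $\ell_{1,2;2}$ an error of order $c\Lambda^2/n$. The next theorem covers LASSO ($p=1$) and group LASSO ($p=2$).

**Theorem 2** *Let $d\ge2c+8n\ln(2n/\delta)$. There is a distribution in $\mathcal P(c,1/8)$ such that, with probability at least $1-\delta$, every $\ell_{p,1;1}$-solution, for every $1\le p\le\infty$, satisfies*
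$$\mathrm{err}(W)\ge\frac12\Big(1-\frac{5\sqrt n}{c-1}\Big).$$

**Proof:** Name the classes $0,\dots,c-1$ and put $D=d-2c+1$. Draw $j\in\{1,\dots,c-1\}$, $\sigma\in\{\pm1\}$ and $\xi\in\{\pm1\}^D$ uniformly and independently. The input has four blocks,
$$x=(1,\ e_j,\ \sigma e_j/4,\ \xi).$$
The label is $j$ if $\sigma=1$, and $0$ otherwise. To obtain margin $1/8$, give class $0$ weight $1/8$ on the constant, and class $j$ weight one on coordinate $j$ of the third block.

Let $g=\frac1D\sum_i\sigma_i\xi_i$. By Hoeffding's inequality, $\sigma_ig^\top\xi_i\in[1/2,3/2]$ for all $i$, except with probability $2ne^{-D/(8n)}\le\delta$. In that case
$$\|g\|_1^2\le D\|g\|_2^2=\sum_i\sigma_ig^\top\xi_i\le3n/2 .$$

Let $I$ index the non-zero rows of $W$ in the third block, and suppose that $|I|>5\sqrt n$. For a small $\eta>0$, make three changes:

1. Rescale each of these rows so that its $p$ norm drops by $\eta$. This moves every score difference by at most $\eta/2$, and only on examples with $j_i\in I$.
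2. For each $j\in I$, add $\eta/2$ to the weight of class $j$ on coordinate $j$ of the second block.
3. Subtract $\frac12|I|\eta\,g/\|g\|_1$ from the weights of class $0$ on the last block. This moves the score of class $0$ in the correct direction by at least $|I|\eta/\sqrt{24n}>\eta$ on every training example.

The norm has not increased. On examples with a non-zero label, the second change compensates for the first. On examples with label $0$, the third change outweighs the other two. So no difference $(w_{y_i}-w_s)^\top x_i$ decreases, and at least one increases for each example. This contradicts optimality.

Hence $|I|\le5\sqrt n$. For $j\notin I$ the prediction does not depend on $\sigma$, so it is wrong with probability at least $1/2$. ■

### 3.3 A matching lower bound

A general norm need not set weights to zero, and arbitrarily small weights can define a correct classifier. We therefore need a construction in which small weights on the relevant features are of no use.

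Let $F_{m,k}$ have $m$ non-zero columns with disjoint supports, each consisting of $k$ entries equal to $1/k$. Let $J_h$ have $h$ non-zero columns, each with all entries equal to $1/d$.

**Lemma 3** *Let $\Omega$ be a symmetric norm.*

*(a) For disjoint sets $I_1,\dots,I_m$ of $k$ rows each, and distinct classes $s_1,\dots,s_m$,*
$$\frac1m\sum_{j}\sum_{t\in I_j}|W_{t,s_j}|\le\frac{\Omega(W)}{\Omega(F_{m,k})}.$$

*(b) If $h$ columns of $W$ have $\ell_1$ norm at least $b$, then $b\,\Omega(J_h)\le\Omega(W)$.*

**Proof:** Take absolute values, set all entries not mentioned to zero, and average over the row and column permutations that preserve the set of remaining positions. No step increases $\Omega$. In (a) the result is a copy of $F_{m,k}$ multiplied by the left hand side. In (b) it is a copy of $J_h$ multiplied by at least $b$. ■

**Lemma 4** *There is an absolute constant $C_1$ with the following property. Let $m,h\le c/8$ be powers of two, and let $k$ be a positive integer with $mk\le K/8$. Suppose that*
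$$2K\le d,\qquad\gamma\le\frac1{C_1\Lambda^3},\qquad C_1c\Lambda\le n_0\le\min\Big\{n,\frac d{C_1\Lambda}\Big\}.$$
*Then there is a distribution in $\mathcal P(K,\gamma)$ for which the following holds with probability at least $1-1/n$. For every symmetric norm $\Omega$ with*
$$n_0\le\frac{hk}{C_1\Lambda^7\gamma^2}\cdot\frac{\Omega(F_{m,k})^2}{\Omega(J_h)^2}, \tag{2}$$
*every $\Omega$-solution satisfies $\mathrm{err}(W)\ge n_0/(96n)$.*

**Proof:** Write $F=F_{m,k}$, and put
$$a=\frac{\sqrt k}{3\gamma},\qquad\kappa=24\Lambda,\qquad D=\lceil864\kappa\Lambda\rceil .$$
Let $N$ be the largest power of two with $6\kappa N\le n_0$, and let $H$ be an $N\times N$ Hadamard matrix. For large $C_1$ we have $a\ge201$, $N\ge\max\{m,h\}$ and $2ND\le d$. The constants $C$ below do not depend on $C_1$.

*Step 1: the distribution.* We use a class $0$, classes $(j,\tau)$ for $1\le j\le m$ and $\tau=\pm1$, and $h$ further classes called rivals. The other classes never occur as labels. There are $N$ cells, each assigned an index $j$ and a rival $r$. Every index has $N/m$ cells and every rival has $N/h$ cells. Define
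$$\mu_0=(0,0),\qquad\mu_1=(-200,201)/a,\qquad\mu_2=(2,-1)/a .$$

With probability $1-6\kappa N/n$ the example is *easy*. It has label $0$, equals one on a block $Z_0$ of $k$ features, and is zero elsewhere.

Otherwise the example is *hard*. Draw a cell $\iota$, a sign $\tau$, a type $l\in\{0,1,2\}$ and $\xi\in\{\pm1\}^D$, uniformly and independently. Let $j$ and $r$ be the index and rival of the cell. The label is $r$ if $l=0$, and $(j,\tau)$ otherwise. The input is zero outside the following blocks:

- Blocks $T_j$ and $T_j'$, of $2k$ features each, equal $\tau\mu_{l,1}$ and $\tau\mu_{l,2}$ respectively.
- A block $Z_j$ of $k$ features equals $\tau$.
- An indicator feature of $r$ equals one.
- A noise block, common to all cells, holds $\lfloor d/(2ND)\rfloor$ copies of $\phi=(H_{\iota,u}\xi_v)_{u\le N,\,v\le D}$.

All blocks are disjoint. They use at most $5mk+k+h+d/2\le d$ features.

To separate the distribution, give class $0$ weight one on one feature of $Z_0$, and give each rival weight one on its indicator. Give $(j,+)$ weight $2a/k$ on half of $T_j$ and half of $T_j'$, and give $(j,-)$ weight $-2a/k$ on the other halves. On a hard example the cell's rival scores $1$. The class $(j,\tau)$ scores $0$ if $l=0$ and $2$ otherwise, and the remaining scores are at most $0$. So the margin is one, as it is on easy examples.

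This model has $4mk+h+1\le K$ non-zero entries, disjoint supports, and column norms at most $\max\{1,2a\sqrt{2/k}\}\le1/\gamma$. Scaling it by $\gamma$ shows that the distribution is in $\mathcal P(K,\gamma)$.

*Step 2: memorization is cheap.* For a rival $r$ let $g_r=\frac1{ND}\sum_{i:y_i=r}\phi_i$. Consider the following conditions:

- (i) Each triple $(\iota,\tau,l)$ occurs between $\kappa/2$ and $2\kappa$ times.
- (ii) $|g_r^\top\phi_i-\mathbf 1[y_i=r]|\le1/6$ for all rivals $r$ and hard training examples $i$.
- (iii) $\|g_r\|_\infty\le2\sqrt{\Lambda n_0/h}/(ND)$ for all rivals $r$.

Each count in (i) has mean $\kappa$. By Chernoff's bound it leaves the stated range with probability at most $2e^{-\kappa/8}=2e^{-3\Lambda}$. Now condition on everything except the $\xi_i$, and assume (i).

Noise vectors from different cells are orthogonal. So the deviation in (ii) vanishes unless $r$ is the rival of the cell of $i$. In that case it is $1/D$ times a sum of at most $4\kappa D$ independent signs. Each coordinate of $NDg_r$ is a sum of at most $4\kappa N/h\le2n_0/(3h)$ independent signs. By Hoeffding's inequality, each of these quantities exceeds its bound with probability at most $2e^{-3\Lambda}$. The total failure probability is at most $2(2n+d^2)e^{-3\Lambda}\le1/n$. From now on we assume (i)–(iii), and the argument is deterministic.

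Define a model $V$ as follows. Class $0$ has weight $1/k$ on $Z_0$, and class $(j,\tau)$ has weight $\tau/k$ on $Z_j$. Rival $r$ has weights $3g_r$, divided evenly among the copies of $\phi$. By (ii), $V$ has margin at least $1/2$ on the sample. There are at least $d/(4ND)$ copies, so (iii) and monotonicity give
$$\Omega(V)\le3\,\Omega(F)+24\sqrt{\Lambda n_0/h}\;\Omega(J_h)\le\frac{81\,a\,\Omega(F)}{\sqrt{C_1}\,\Lambda^3}. \tag{3}$$
The second inequality uses Eq. (2) and $3\le9\gamma a$.

*Step 3: optimality conditions.* Let $W$ be an $\Omega$-solution with curvature $\nu$. For $s\ne y_i$ put
$$\Delta_{i,s}=(w_{y_i}-w_s)^\top x_i,\qquad\alpha_{i,s}=\frac{e^{\nu(1-\Delta_{i,s})}}{1+\sum_{s'\ne y_i}e^{\nu(1-\Delta_{i,s'})}} .$$
Let $\alpha_i=\sum_{s\ne y_i}\alpha_{i,s}<1$ and $\alpha=\sum_i\alpha_i>0$. The negative gradient of $\mathfrak L_\nu$ at $W$ is
$$G=\sum_i\sum_{s\ne y_i}\alpha_{i,s}\,x_i(e_{y_i}-e_s)^\top .$$
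Optimality gives $\langle G,W\rangle\ge\langle G,W'\rangle$ whenever $\Omega(W')\le\Omega(W)$. Changing the sign of one entry of $W$ yields
$$G_{t,s}W_{t,s}\ge0\quad\text{for all }t,s. \tag{4}$$
Taking $W'=V\,\Omega(W)/\Omega(V)$ yields
$$\frac1\alpha\sum_{i,s}\alpha_{i,s}\Delta_{i,s}\ge\frac{\Omega(W)}{2\,\Omega(V)}. \tag{5}$$

*Step 4: an accurate model has some small margins.* Suppose that $\mathrm{err}(W)<n_0/(96n)$. Since $6\kappa N>n_0/2$, the conditional error on hard examples is below $1/48$. Call a cell *good* if its conditional error is below $1/12$. Fewer than a quarter of the cells are not good. So for more than half of the indices $j$, at least half of the cells of $j$ are good.

Let
$$\theta_j=\frac{201}a\sum_{\tau=\pm1}\ \sum_{t\in T_j\cup T_j'}|W_{t,(j,\tau)}| .$$
Eight applications of Lemma 3(a) bound the average of $\theta_j$ over $j$ by $C\,\Omega(W)/(a\,\Omega(F))$. By Markov's inequality we can fix an index $j$, at least half of whose cells are good, such that
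$$B:=(D+1)\theta_j\le\frac{C\Lambda^2\,\Omega(W)}{a\,\Omega(F)}. \tag{6}$$

Consider a good cell of $j$, with rival $r$. Let $E$ be the set of $\xi$ for which all six choices of $(\tau,l)$ are classified correctly. Then $|E|>2^{D-1}$. Let $f_s\in\Re^2$ hold the sums of $w_s$ over $T_j$ and over $T_j'$. In this cell, the score of $(j,\tau)$ minus the score of $r$ equals
$$A_\tau(\xi)+\beta_{\tau,l},\qquad\beta_{\tau,l}=\tau(f_{(j,\tau)}-f_r)^\top\mu_l,$$
where $A_\tau$ is affine in $\xi$ and does not depend on $l$.

For $\xi\in E$ and $l=1,2$ we have $A_\tau(\xi)\le0\le A_\tau(\xi)+\beta_{\tau,l}$. At least one inequality is strict, because ties are broken by a fixed order. Hence $\beta_{\tau,l}>0$. Summing over $\tau$ cancels the rival:
$$0<\beta_{+,l}+\beta_{-,l}=(f_{(j,+)}-f_{(j,-)})^\top\mu_l\le\theta_j\qquad(l=1,2).$$
Since $\mu_1+201\mu_2=(202/a,0)$, it follows that
$$\sum_{t\in T_j}W_{t,(j,+)}>\sum_{t\in T_j}W_{t,(j,-)}. \tag{7}$$
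In particular, $W\ne0$.

It also follows that $\beta_{\tau,1}\le\theta_j$, and so $-\theta_j\le A_\tau\le0$ on $E$. Since $E$ contains more than half of the cube, it contains an edge in every direction. As $A_\tau$ is affine, flipping one coordinate of any $\xi$ therefore changes it by at most $\theta_j$. Thus $A_\tau\le D\theta_j$ on the whole cube. Every training example of type $1$ in a good cell of $j$ consequently satisfies
$$\min_{s\ne y_i}\Delta_{i,s}\le B. \tag{8}$$
By (i), there are at least $\kappa N/(4m)$ such examples of each sign.

*Step 5: $B>1+1/\nu$.* Suppose not. Then the examples in Eq. (8) have $\alpha_i\ge1/(1+e)>1/4$. Fix $\tau$ and $t\in T_j$. An example with index $j$ and type $l$ contributes $\mu_{l,1}\alpha_i$ to $\tau G_{t,(j,\tau)}$ if its sign is $\tau$, and $\mu_{l,1}\alpha_{i,(j,\tau)}$ otherwise. Other examples contribute nothing.

Only type $2$ contributes positively, and there are at most $4\kappa N/m$ such examples. Therefore
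$$a\,\tau G_{t,(j,\tau)}\le-\frac{200}4\cdot\frac{\kappa N}{4m}+2\cdot\frac{4\kappa N}m<0 .$$
By Eq. (4), $\tau W_{t,(j,\tau)}\le0$ for both signs and all $t\in T_j$. This contradicts Eq. (7).

*Step 6: the average margin is too small.* Put $\zeta=e^{\nu(1-B)}<1$ and $B'=B+\ln(2nc)/\nu$. Eq. (8) gives $\alpha\ge\zeta/(1+\zeta)\ge\zeta/2$. We use the inequality $\Delta\le B'+e^{\nu(\Delta-B')}/\nu$, valid for all real $\Delta$, together with $\alpha_{i,s}\le e^{\nu(1-\Delta_{i,s})}$. They give
$$\sum_{i,s}\alpha_{i,s}\Delta_{i,s}\le\alpha B'+\frac{nc}\nu e^{\nu(1-B')}=\alpha B'+\frac\zeta{2\nu}\le\alpha\Big(B'+\frac1\nu\Big).$$
By Step 5 we have $1/\nu<B$, so $B'+1/\nu\le C\Lambda B$. Combining this with Eqs. (5) and (6), and cancelling $\Omega(W)>0$, we obtain
$$\Omega(V)\ge\frac{a\,\Omega(F)}{C\Lambda^3}.$$
For large $C_1$ this contradicts Eq. (3). ■

It remains to show that the matrices $F_{m,k}$ and $J_h$ capture $\rho$ for every symmetric norm.

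**Theorem 5** *Let $C_2$ be a sufficiently large absolute constant. Suppose that $\min\{n,d\}\ge K/\gamma^2$ and $\gamma\le1/(C_2\Lambda^6)$. For every symmetric norm $\Omega$ there is a distribution in $\mathcal P(K,\gamma)$ such that, with probability at least $1-1/n$, every $\Omega$-solution satisfies*
$$\mathrm{err}(W)\ge\frac1{96}\min\Big\{1,\ \frac{\min\{\rho^2/\gamma^2,\ d\}}{C_2\Lambda^{10}\,n}\Big\}. \tag{9}$$

**Proof:** Take $U\in\mathcal S_K$ with $\Omega(U)=M$, and rank the entries of each column by decreasing absolute value. For $k'=1,2,4,\dots$ up to $K$, the entries of ranks $k',\dots,2k'-1$ have absolute value at most $1/\sqrt{k'}$. They are non-zero in at most $m'=\min\{c,\lfloor K/k'\rfloor\}$ columns. The supports are disjoint, so this part of $U$ has norm at most $\sqrt{k'}\,\Omega(F_{m',k'})$. By the triangle inequality, some such pair $(m',k')$ satisfies
$$M\le C\Lambda\sqrt{k'}\,\Omega(F_{m',k'}).$$

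Next take $V$ attaining the maximum in Eq. (1), with column $\ell_1$ norms $b_1\ge\dots\ge b_c$. Since $\sum_{s\le c}1/s\le1+\ln c$, some $h'\le c$ satisfies $\rho^2\le(1+\ln c)\,h'b_{h'}^2$.

Let $m$ be the largest power of two not exceeding $\max\{1,m'/8\}$, and define $k$ and $h$ from $k'$ and $h'$ in the same way. Each parameter shrinks by a factor of at most $16$. Also $m,h\le c/8$ and $mk\le K/8$.

The matrix $\sqrt{k'}F_{m',k'}$ is a sum of at most $256$ matrices, each dominated entrywise by a permuted copy of $\sqrt kF_{m,k}$. By Lemma 3(b), $b_{h'}\le M/\Omega(J_h)$. Together these give
$$\rho^2\le C\Lambda^3hk\,\frac{\Omega(F_{m,k})^2}{\Omega(J_h)^2}. \tag{10}$$

Now set
$$n_0=\min\Big\{n,\ \frac{\min\{\rho^2/\gamma^2,d\}}{C_2\Lambda^{10}}\Big\}.$$
Each of $n$, $d$ and $\rho^2/\gamma^2$ is at least $K/\gamma^2\ge C_2^2\Lambda^{12}c$, so $n_0\ge C_2\Lambda^2c$. For large $C_2$, Eq. (10) implies Eq. (2), and the other hypotheses of Lemma 4 hold as well. The lemma gives Eq. (9). ■

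Under these hypotheses, and when $d\ge\rho^2/\gamma^2$, Theorems 1 and 5 match. The worst case error of the best tuned $\Omega$-solution is
$$\min\Big\{1,\ \frac{\rho^2}{\gamma^2n}\Big\}$$
up to constants and powers of $\Lambda$.

## 4 Comparison of Regularizers

Every norm has $\rho^2\ge K$, so $\ell_{1,2;2}$ is optimal among symmetric norms up to logarithms. We now compute what the alternatives cost, starting with other ways of combining the columns' $\ell_1$ norms.

**Corollary 6** *Let $K\ge2c$ and $\Omega(W)=\psi(\|w_1\|_1,\dots,\|w_c\|_1)$, where $\psi$ is a norm invariant under permutations and sign changes. Let $\chi$ be the ratio of the maximum of $\psi$ to its minimum on the Euclidean unit sphere. Then*
$$\chi^2K/2\le\rho^2\le\chi^2K .$$

**Proof:** Call the two extremes $\psi_{\max}$ and $\psi_{\min}$. By Eq. (1), $\rho=M/\psi_{\min}$. Since $\|U\|_{1,2;2}\le\sqrt K$ on $\mathcal S_K$, we have $M\le\sqrt K\psi_{\max}$.

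Conversely, let $b\ge0$ be a unit vector attaining $\psi_{\max}$. Whenever $b_s>0$, let column $s$ be a unit vector with $\lceil Kb_s^2/2\rceil$ equal entries, using disjoint supports. This takes at most $K/2+c\le K$ entries and shows that $M\ge\sqrt{K/2}\,\psi_{\max}$. ■

The price of an outer norm is thus its squared distortion from the Euclidean norm. For class blind regularizers, a single distribution defeats all of them, even if the regularizer is chosen after seeing the data.

**Corollary 7** *Under the hypotheses of Theorem 5, there is a distribution in $\mathcal P(K,\gamma)$ for which the following holds with probability at least $1-1/n$. For every $\nu>0$ and every convex class blind $\Phi:\Re^{d\times c}\to\Re$, every minimizer of $\mathfrak L_\nu+\Phi$ satisfies Eq. (9) with $cK$ in place of $\rho^2$.*

**Proof:** Let $W\ne0$ be a minimizer. The convex hull of its orbit under the class blind symmetries is the unit ball of a class blind norm $\Omega$. On this ball $\Phi\le\Phi(W)$, so $W$ is an $\Omega$-solution. The matrix $0$ is a solution for every norm, with $R=0$.

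Take $h=1$ and $k=\lfloor K/c\rfloor$, and let $m$ be the largest power of two not exceeding $c/8$. Moving all entries of $F_{m,k}$ into one column preserves any class blind norm. By Lemma 3(b), $\Omega(F_{m,k})\ge m\,\Omega(J_1)$. Since $km^2\ge cK/512$, Eq. (10) holds with $cK$ in place of $\rho^2$, for all these norms with the same $m,k,h$. Apply Lemma 4 as in Theorem 5. ■

Table 1 includes the six norms compared by [Vatashsky and Crammer, 2013].

| Regularizer | $\rho^2$ |
|---|---|
| $\ell_{1,2;2}$ | $K$ |
| $\ell_{1,q;2}$ | $c^{\lvert1-2/q\rvert}K$ |
| $\ell_{1,1}$ (LASSO), $\ell_{2,1;1}$ (group LASSO) | $cK$ |
| $\ell_{\infty,1;1}$ | $c^2K$ |
| $\ell_{2,2}$, $\ell_{2,1;2}$, $\ell_{1,2;1}$ | at least $d$ |

Table 1: Values of $\rho^2$ up to a factor of two, for $K\ge2c$.

The second row follows from Corollary 6. The norm $\ell_{p,1;1}$ agrees with $\ell_{1,1}$ on $\mathcal S_K$, so it has $cK/2\le M^2\le cK$. The extreme points of its ball have one non-zero row, so $\rho=M\max\{1,c^{1/2-1/p}\}$.

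Every remaining mixed norm applies some exponent $u>1$ across features. A constant column then shows that $\rho^2\ge d^{2-2/u}$. Therefore $\ell_{1,2;2}$ is the only mixed norm with fixed exponents that avoids a polynomial loss in $c$ or $d$.

## 5 Conclusions and Future Work

For individually sparse problems, the $\ell_{1,2;2}$ norm measures the worst case sample cost of every symmetric norm. This singles out its outer exponent two, and it shows that a convex symmetric regularizer must take account of which weights belong to the same class.

These are worst case statements for separable data, and they do not predict the size of the gap on a given dataset. The general theorem requires a margin below an inverse power of $\ln(dn)$, whereas Theorem 2 holds at a constant margin and loses no logarithms. It remains open to find the exact logarithmic factors, the rate when $\rho^2/\gamma^2$ exceeds $d$, and the corresponding characterization under label noise.
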